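# Stable Regularizations: A Sharp Computational Threshold for Structured Sparsity Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerator-friendly sparsity patterns prescribe how many weights survive in each of many groups, and a common way to reach them is to tune one $\ell_1$ penalty per group. A single penalty can be tuned by bisection. This paper determines when several coupled penalties can be tuned efficiently. Let the loss be $\mu$-strongly convex and $L$-smooth, put $K=(L+\mu)^2/(4L\mu)$, and require every group to keep more than $s$ and fewer than $k$ weights, up to ties. Suitable penalties always exist. If $K<k/s$, a variant of the Adaptive Soft-Thresholding Algorithm (ASTRA) finds them for any number of groups, at a linear rate with exact gradients and a mean-square rate $O(1/t)$ with stochastic gradients. If $K>k/s$, finding them is PPAD-complete for quadratic losses and needs exponentially many gradient queries for general losses. PPAD-completeness persists with only two large groups. For exact 2:4 sparsity, the transition occurs at $L/\mu=5+2\sqrt6$.

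## 1 Introduction

Pruning saves time on current hardware mainly when the zeros follow a pattern, such as two nonzero weights in every four. Layer-wise budgets have the same form: the parameters are split into groups, and each group has a quota. Regularization meets such quotas indirectly. One attaches a penalty to each group and adjusts the penalties until the minimizer has the required number of nonzeros.

The *Bonsai Networks* paper [BN] formulates this adjustment as root finding. It defines *stable regularizations*, proves that one exists for a single penalty, and tracks it with ASTRA. Its convergence theory assumes that the root is attracting and, in the stochastic case, that an order statistic can be estimated without bias. Its structured algorithm uses one penalty per group, whereas its analysis treats one group.

With several groups, changing one penalty moves the weights in all the others. Whether the coupled system can be solved efficiently decides whether regularization offers precise control of structured sparsity. We show that the answer depends on the Kantorovich constant $K$ of the loss. **Group-wise penalties can efficiently confine every support size to a window of ratio larger than $K$. Confining them to a window of ratio smaller than $K$ is as hard as computing a Nash equilibrium.** The hardness applies to every tuning algorithm, even though each penalized problem is strongly convex and easy to solve.

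### CONTRIBUTIONS

- For generic losses, some choice of penalties meets every quota exactly (Theorem 1).
- Below the threshold, a single-loop algorithm converges globally, with no stability assumption and no unbiased order statistic (Theorems 2 and 3).
- Above it, tuning is PPAD-complete for many small groups and for two large groups, and has exponential query complexity (Theorem 4 and Corollary 1).
- The same threshold governs the stability assumption of [BN] (Theorem 5).

## 2 Preliminaries: Group-Wise Proximal Gradient Descent

Partition the coordinates of $\mathbb R^n$ into blocks, and the blocks into $q$ groups of $p$ blocks each. Unmarked norms are Euclidean.

**Assumption 1.** *The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$.*

For $\lambda\in\mathbb R_+^q$, let $w(\lambda)$ minimize
$$F(w;\lambda)=f(w)+\sum_{g=1}^q\lambda_g\sum_{b\in g}\|w_b\|,$$
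and let $N_g(\lambda)$ count its nonzero, or *active*, blocks in group $g$. Set
$$\alpha=\frac{L+\mu}{2},\qquad \delta=\frac{L-\mu}{L+\mu},\qquad K=\frac1{1-\delta^2}=\frac{(L+\mu)^2}{4L\mu}.$$
The gradient step $G(w)=w-\nabla f(w)/\alpha$ is $\delta$-Lipschitz (a consequence of Nesterov, 2004, Thm. 2.1.12).

For $h\in\mathbb R_+^q$, the operator $\operatorname{prox}_h$ keeps the direction of each block $z_b$ in group $g$ and replaces its norm by $(\|z_b\|-h_g)_+$. With $z(\lambda)=G(w(\lambda))$, optimality is equivalent to $w(\lambda)=\operatorname{prox}_{\lambda/\alpha}(z(\lambda))$. Following [BN], define the *score* of a block as
$$u_b(\lambda)=\|\nabla_bf(w(\lambda))-\alpha w_b(\lambda)\|=\alpha\|z_b(\lambda)\|.$$
Then
$$\alpha\|w_b(\lambda)\|=(u_b(\lambda)-\lambda_g)_+ .\tag{1}$$
We write $u_{g,[j]}$ for the $j$-th largest score in group $g$.

## 3 Method

### 3.1 STABLE REGULARIZATIONS

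A *window* is a pair of integers $0\le s<k\le p$. Put $m=k-s$ and $k/0=\infty$.

**Definition 1.** *The vector $\lambda\in\mathbb R_+^q$ is $\varepsilon$-stable for the window $(s,k)$ if*
$$u_{g,[k]}(\lambda)-\varepsilon\le\lambda_g\le u_{g,[s+1]}(\lambda)+\varepsilon\quad\text{for every }g.$$
*It is stable if this holds with $\varepsilon=0$.*

By (1), any $\lambda$ with $s<N_g(\lambda)<k$ for all $g$ is stable. Conversely, at a stable $\lambda$ each group has fewer than $k$ active blocks, and more than $s$ blocks that are active or exactly at the threshold. The window $(\kappa,\kappa+1)$ gives the stable regularizations of [BN] for target sparsity $\kappa$. The window $(\kappa-1,\kappa+1)$ asks for exactly $\kappa$ active blocks, up to ties.

Let $h_g(z)$ be the mean of the block norms ranked $s+1,\dots,k$ in group $g$, in decreasing order. Define
$$S(z)=\operatorname{prox}_{h(z)}(z),\qquad T=G\circ S,\qquad \Phi(\lambda)=\alpha h(z(\lambda))-\lambda .$$
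Every $\lambda$ is $\|\Phi(\lambda)\|_\infty$-stable. By the optimality condition, the maps $\lambda\mapsto z(\lambda)$ and $z\mapsto\alpha h(z)$ are inverse bijections between roots of $\Phi$ and fixed points of $T$.

Averaging over the window is the best way to choose the threshold, in the following sense. All proofs are in Appendix A.

**Lemma 1** (Lipschitz constant). *$S$ is $\sqrt{k/m}$-Lipschitz. For $s\ge1$, no rule that selects a threshold between the $k$-th and $(s+1)$-th largest block norms has a smaller constant.*

**Lemma 2** (Tilting). *Let $f_c=f-\langle c,\cdot\rangle$, and let $T_c$ be its map $T$. Then $T_c(z)=z$ if and only if $c=\alpha(z-T(z))$. Any $\lambda$ that is stable for $f_c$ is $(\alpha\|c\|/\mu)$-stable for $f$.*

Call $f$ *generic* if, for every window, no fixed point of $T$ has two blocks of equal norm in one group.

**Theorem 1** (Existence). *For every window, $\Phi$ has a root. The loss $f_c$ is generic for almost every $c$. If $f$ is generic and $m\ge2$, then $s<N_g(\lambda)<k$ for all $g$ in a neighborhood of each root. In particular, for generic $f$ and any $1\le\kappa<p$, some penalties leave exactly $\kappa$ active blocks in every group.*

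### 3.2 WINDOWED ASTRA

Starting from $z_0=0$, iterate
$$\lambda_t=\alpha h(z_t),\qquad w_t=S(z_t),\qquad z_{t+1}=(1-\beta_t)z_t+\beta_t\Big(w_t-\frac1\alpha\nabla f(w_t)\Big).\tag{2}$$
Every $w_t$ has fewer than $k$ active blocks per group. For $m=1$ and $\beta_t=1$, this is undamped ASTRA with step size $1/\alpha$ and no clipping of $\lambda$.

By Lemma 1, $T$ is $\rho$-Lipschitz with
$$\rho=\delta\sqrt{k/m},\qquad\text{and}\qquad \rho<1\iff K<k/s .$$

**Theorem 2** (Global convergence). *If $K<k/s$, then $\Phi$ has a unique root $\lambda_\star$. With $\beta_t=1$, the pair $(\lambda_t,w_t)$ converges to $(\lambda_\star,w(\lambda_\star))$ at rate $O(\rho^t)$, and $\lambda_t$ is $\varepsilon_t$-stable for*
$$\varepsilon_t=(\alpha/\mu)\,\rho^t\,\|\nabla f(0)\| .$$
*If $K=k/s$ and $\beta_t=1/2$, then $\lambda_t$ is $\varepsilon_t$-stable for $\varepsilon_t=2(\alpha/\mu)^2\|\nabla f(0)\|/\sqrt{t+1}$.*

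The contraction factor does not depend on $n$, $p$ or $q$.

### 3.3 STOCHASTIC WINDOWED ASTRA

In (2), gradients enter linearly, and order statistics are taken only of the running average $z_t$. Unbiased gradients are therefore enough.

**Theorem 3** (Stochastic convergence). *Let $K<k/s$ and $z_\star=z(\lambda_\star)$. Replace $\nabla f(w_t)$ in (2) by a conditionally unbiased estimate with conditional variance at most $\sigma^2$, and take $\beta_t=1/(1+(1-\rho)t)$. Then $z_t\to z_\star$ almost surely, and for $t\ge1$,*
$$\mathbb E\|z_t-z_\star\|^2\le\frac{\rho^2\|z_\star\|^2+t\sigma^2/\alpha^2}{(\rho+(1-\rho)t)^2}.$$
*Hence $\mathbb E\|\lambda_t-\lambda_\star\|^2$ and $\mathbb E\|w_t-w(\lambda_\star)\|^2$ are $O(1/t)$.*

### 3.4 HARDNESS ABOVE THE THRESHOLD

Our main result shows that the range of Theorem 2 is optimal among all algorithms. Fix rational $\mu$ and $L$. A *quadratic instance* is a quadratic loss with rational coefficients that satisfies Assumption 1. Blocks are single coordinates in this subsection. The lower bounds extend to larger blocks by adding uncoupled coordinates with loss $\alpha w_i^2/2$.

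**Theorem 4** (Hardness).

*(a) Many groups. Fix $1\le s<k\le p$ with $K>k/s$. For some constant $\varepsilon>0$, finding an $\varepsilon$-stable regularization of a quadratic instance is PPAD-complete. This holds with bounded coefficients and boundedly many nonzeros in each row of the Hessian.*

*(b) Two groups. Fix $1\le r<K$. Let $q=2$, and let $p,s,k$ and $\varepsilon$ (in binary) be part of the input, subject to $k/s\ge r$. Finding an $\varepsilon$-stable regularization of a quadratic instance is PPAD-complete.*

*(c) Queries. Fix $s,k,p$ as in (a). For some $\varepsilon=1/\operatorname{poly}(q)$, any randomized algorithm that finds an $\varepsilon$-stable regularization with probability $2/3$ for every $f$ satisfying Assumption 1 needs $2^{\Omega(q)}$ evaluations of $(f,\nabla f)$.*

Stability for $(\kappa,\kappa+1)$ implies stability for $(s,k)$ whenever $s\le\kappa<k$. By (b), the root-finding problem of [BN] is therefore PPAD-complete with two penalties at every fixed condition number $L/\mu>1$. With one penalty, bisection solves it at every condition number.

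The proof starts from a loss with $K=k/s$ in which, over a whole interval of penalties, $s$ coordinates of each group are active and $m$ more sit exactly at the threshold. An arbitrarily weak signal from the other groups then decides whether a group is too full or too empty. These signals can encode a fixed-point problem.

The hardness is not caused by ties. It also holds for the problem stated directly in terms of support sizes.

**Corollary 1** (Support sizes). *Let $m\ge2$. Given a quadratic instance promised to be generic, consider finding $\lambda$ with $s<N_g(\lambda)<k$ for all $g$. For a fixed window, this takes polynomial time if $K<k/s$. It is PPAD-hard in the settings of Theorem 4(a) and 4(b). Yet for every $1\le\kappa<p$, some $\lambda$ of polynomial bit size has $N_g(\lambda)=\kappa$ for all $g$.*

### 3.5 STABILITY OF THE ASTRA FLOW

The slow dynamics of ASTRA follow $\dot\lambda=\Phi(\lambda)$. Assumption 2 of [BN] postulates that the root is locally attracting.

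**Theorem 5** (Attraction and repulsion).

*(a) If $K<k/s$ and $f$ is generic, then for all $\lambda$ near $\lambda_\star$,*
$$\langle\Phi(\lambda),\lambda-\lambda_\star\rangle\le-\frac{k-sK}{2m}\|\lambda-\lambda_\star\|^2 .$$

*(b) If $K>k/s$, there is a quadratic instance with two groups whose only stable regularization is repelling. No nonconstant trajectory of $\dot\lambda=\Phi(\lambda)$ converges.*

For the 2:4 pattern, the instance in (b) has eight weights.

## 4 Related Work

**Tuning Penalties to a Target Sparsity.** The scores, the notion of stability and the scalar existence theorem are from [BN]. Liu et al. (2022) relate an $\ell_1$ penalty to the sparsity of the solution. Shen et al. (2024) and Liu et al. (2025) give iterative rules for several penalties, and Cohen (2021) adjusts penalties until the counts enter a window. Gallego-Posada et al. (2022) impose density constraints through multipliers, and Xia et al. (2026) use an integral controller for group-wise N:M penalties. We know of no earlier complexity classification of this tuning problem.

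**Thresholding at an Order Statistic.** Maleki (2009) analyzes soft thresholding at the $(\kappa+1)$-th largest magnitude for recovery under incoherence. Liu & Barber (2020) show that its iterates have no restricted optimality guarantee. Hu et al. (2024) apply it to dense latent weights for 2:4 training, which is close in form to (2). The constant $\sqrt{1-s/k}$ is also the sharp restricted isometry constant of order $k\ge4s/3$ for $\ell_1$ recovery of $s$-sparse signals (Cai & Zhang, 2014). Our problem assumes no sparse signal.

**Hardness.** The Lasso path can be exponentially long (Mairal & Yu, 2012), and tuning its validation loss is NP-complete (Sharma, 2026). Lin et al. (2026) prove a conditional condition-number barrier for sparse least squares. Theorem 4 asks for no optimality, only for support sizes. Evaluating a circuit by geometrically weighted terms, as in part (b), is an idea used by Mehta (2014) for linear programs and Fearnley et al. (2024) for quadratic programs.

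## 5 Consequences for Accelerator Patterns

Solving $K=k/s$ gives the critical condition number $(\sqrt k+\sqrt{k-s})^2/s$.

| Target | Window | Critical $L/\mu$ |
|---|---|---|
| 2:4, stable in the sense of [BN] | $(2,3)$ | $2+\sqrt3\approx3.73$ |
| 2:4, exactly two nonzeros | $(1,3)$ | $5+2\sqrt6\approx9.90$ |
| 4:16, stable in the sense of [BN] | $(4,5)$ | $(3+\sqrt5)/2\approx2.62$ |
| 4:16, exactly four nonzeros | $(3,5)$ | $(7+2\sqrt{10})/3\approx4.44$ |

The theorems also determine how much weight decay makes tuning tractable. Let $s\ge1$, and suppose the Hessian of $f$ has spectrum in $[\mu,L]$, where $\mu<L$ and $\mu$ may now be zero or negative. Adding $\frac\xi2\|w-w^{\mathrm{teacher}}\|^2$ shifts both bounds by $\xi$. Theorem 2 then applies when
$$\xi\ge\xi_\star=\frac{L-\mu}2\sqrt{\frac{k}{k-s}}-\frac{L+\mu}2 .$$
For $-\mu<\xi<\xi_\star$, subtracting this term from the instances of Theorem 4 shows that tuning remains hard.

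## 6 Conclusion and Discussion

For generic strongly convex losses, penalties that realize a prescribed structured sparsity always exist. The comparison of $K$ with $k/s$ decides whether they can be found efficiently in the worst case, and whether the ASTRA flow must be locally attracting.

**Limitations and future work.** The lower bounds are worst-case, and we report no experiments. They concern the support of the penalized minimizer, so they do not prevent imposing a mask by hard thresholding. We make no claim about the loss of the pruned model. At $K=k/s$, our bound is polynomial in $1/\varepsilon$, and the support-size problem of Corollary 1 is left open.

## A Proofs

### A.1 PRELIMINARIES

We use four published results.

**Fact 1** (Etessami & Yannakakis, 2010). *Let $M$ be a polynomial-time computable self-map of a rational box with Lipschitz constant at most $2^{\mathrm{poly}}$. Finding $x$ with $\|M(x)-x\|_\infty\le\varepsilon$ is in PPAD.*

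**Fact 2** (Rubinstein, 2018). *For some constant $\eta\in(0,1)$, finding an $\eta$-well-supported equilibrium is PPAD-hard in two-action polymatrix games of degree three with payoffs in $[0,1]$.*

Explicitly, let $\theta_g$ be the probability that player $g$ chooses action 1, and let the affine function $\phi_g(\theta)$ be the payoff advantage of that action. A solution must have $\theta_g=1$ if $\phi_g(\theta)>\eta$, and $\theta_g=0$ if $\phi_g(\theta)<-\eta$.

**Fact 3** (Mehta, 2014, Thm. 14). *It is PPAD-hard to find a fixed point of a map $[0,1]^2\to[0,1]^2$ given by a circuit of sums, maxima, rational constants and multiplications by rational constants.*

**Fact 4** (Babichenko, 2016, extending Hirsch et al., 1989). *There are constants $C>0$ and $\gamma\in(0,1)$ with the following property. For maps $M:[0,1]^q\to[0,1]^q$ that are $C$-Lipschitz in $\|\cdot\|_\infty$, finding $\theta$ with $\|M(\theta)-\theta\|_\infty\le2\gamma$ with probability $2/3$ requires $2^{\Omega(q)}$ evaluations of $M$.*

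We also need three elementary estimates. First, since $\nabla f(0)\in\partial F(0;\lambda)$ and $1/\alpha+\delta/\mu=1/\mu$,
$$\|w(\lambda)\|\le\|\nabla f(0)\|/\mu,\qquad\|z(\lambda)\|\le\|G(0)\|+\delta\|w(\lambda)\|\le\|\nabla f(0)\|/\mu.\tag{3}$$

Second, let $w=w(\lambda)$ and $w'=w(\lambda')$. Adding the strong convexity inequalities at these two minimizers gives
$$\mu\|w-w'\|^2\le\sum_g(\lambda_g-\lambda'_g)\sum_{b\in g}(\|w'_b\|-\|w_b\|)\le\sqrt p\,\|\lambda-\lambda'\|\,\|w-w'\|.$$
So $w(\cdot)$ is $\sqrt p/\mu$-Lipschitz. Sorting is nonexpansive, so $h$ is $1$-Lipschitz. Hence the scores and $\Phi$ are Lipschitz.

Third, let $\nu(z)$ be the vector of block norms. Two vectors at angle $\varphi$ satisfy $\|a-a'\|^2=(\|a\|-\|a'\|)^2+2\|a\|\|a'\|(1-\cos\varphi)$. Thus, if $w,w'$ arise from $z,z'$ by shrinking blocks, there is $E\ge0$ with
$$\|z-z'\|^2=\|\nu(z)-\nu(z')\|^2+E,\qquad\|w-w'\|^2\le\|\nu(w)-\nu(w')\|^2+E.\tag{4}$$

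### A.2 PROOF OF LEMMAS 1 AND 2

*Proof of Lemma 1.* By (4), it suffices to treat one group of nonnegative scalars. There $S$ is continuous and piecewise linear, so we bound its Jacobian $J$ on each piece.

Let $A$ hold the top $s$ indices and $B$ the next $m$. All other outputs vanish. For a direction $d$, let $\bar d$ be its mean on $B$. Each entry of $Jd$ is $0$ or $d_i-\bar d$. By Cauchy–Schwarz,
$$\begin{aligned}\|Jd\|^2&\le(\|d_A\|+\sqrt s\,|\bar d|)^2+\|d_B\|^2-m\bar d^{\,2}\\&\le\Big(1+\frac sm\Big)\big(\|d_A\|^2+m\bar d^{\,2}\big)+\big(\|d_B\|^2-m\bar d^{\,2}\big)\le\frac km\|d\|^2.\end{aligned}$$

For optimality, every such rule maps $z=\mathbf 1_{A\cup B}$ to $0$ and fixes $z'=(k/s)\mathbf 1_A$. The squared distance grows from $mk/s$ to $k^2/s$. $\square$

*Proof of Lemma 2.* The first claim follows from $T_c=T+c/\alpha$. The tilted minimizer $w_c$ satisfies $c\in\partial F(w_c;\lambda)$, so $\|w_c-w(\lambda)\|\le\|c\|/\mu$. Tilting therefore moves $z(\lambda)$ by at most $\delta\|c\|/\mu+\|c\|/\alpha=\|c\|/\mu$, and moves each score by at most $\alpha\|c\|/\mu$. $\square$

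### A.3 PROOF OF THEOREM 1

By (3), the continuous map $\lambda\mapsto\alpha h(z(\lambda))$ sends $[0,\alpha\|\nabla f(0)\|/\mu]^q$ to itself. Brouwer's theorem gives a root of $\Phi$.

The vectors $z$ with two equal block norms in some group form a null set. By Lemma 2, the nongeneric tilts are the images of this set under the finitely many Lipschitz maps $z\mapsto\alpha(z-T(z))$, one per window. These images are null.

If $f$ is generic and $m\ge2$, then at a root $\lambda_g$ is the mean of $m$ distinct scores. Hence $u_{g,[k]}<\lambda_g<u_{g,[s+1]}$. These inequalities persist nearby, and (1) gives the counts. The window $(\kappa-1,\kappa+1)$ gives the last claim. $\square$

### A.4 PROOF OF THEOREMS 2 AND 3

*Proof of Theorem 2.* Apply Lemma 2 with $c=\alpha(z_t-T(z_t))$. It shows that $\lambda_t$ is $(\alpha^2R_t/\mu)$-stable, where $R_t=\|z_t-T(z_t)\|$.

If $\rho<1$, the contraction principle gives a unique fixed point $z_\star$, the bound $\|z_t-z_\star\|\le\rho^t\|z_\star\|$, and $R_t\le\rho^t\|\nabla f(0)\|/\alpha$. The maps $h$ and $S$ are Lipschitz, so $\lambda_t$ and $w_t$ converge at the same rate.

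If $\rho=1$, we use the Krasnosel'skii–Mann argument. For any fixed point $z_\star$, the parallelogram law gives
$$\|z_{t+1}-z_\star\|^2\le\|z_t-z_\star\|^2-R_t^2/4 .$$
Since $(\mathrm{id}+T)/2$ is nonexpansive, $R_t$ is nonincreasing. Hence $R_t\le2\|z_\star\|/\sqrt{t+1}$, and (3) finishes the proof. $\square$

*Proof of Theorem 3.* Let $V_t=\|z_t-z_\star\|^2$ and $a_t=\rho+(1-\rho)t$, so that $\beta_t=1/a_{t+1}$. The noise has conditional mean zero given the past $\mathcal F_t$. Therefore
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-(1-\rho)\beta_t)^2V_t+\frac{\beta_t^2\sigma^2}{\alpha^2}=\frac{a_t^2V_t+\sigma^2/\alpha^2}{a_{t+1}^2}.$$
Telescoping $a_t^2\,\mathbb EV_t$ gives the stated bound. Since $\sum_t\beta_t^2<\infty$, the sequence $V_t$ converges almost surely (Robbins & Siegmund, 1971). Its limit is zero because $\mathbb EV_t\to0$. The claims for $\lambda_t$ and $w_t$ follow from Lipschitz continuity. $\square$

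### A.5 THE CRITICAL LOSS

For the lower bounds, scale the loss so that $\alpha=1$. This scales penalties, scores and $\varepsilon$ by the same factor. Call $f$ *admissible* if its Hessian has spectrum in $[1-\delta,1+\delta]$.

In group $g$, choose a set $A_g$ of $s$ *slack* coordinates and a disjoint set $B_g$ of $m$ *gates*. The other coordinates are padding. Let $y$ be the vector of all gate coordinates, and define
$$x_g(w)=1-\frac1k\sum_{i\in A_g\cup B_g}w_i,\qquad f_0(w)=\frac12\|w\|^2+\sum_g\bigg[\frac k2x_g(w)^2-\frac1{2s}\Big(\sum_{i\in A_g}w_i\Big)^2\bigg].$$

On each group, the Hessian is $I+aa^\top-bb^\top$ for the unit vectors $a=\mathbf 1_{A_g\cup B_g}/\sqrt k$ and $b=\mathbf 1_{A_g}/\sqrt s$. As $\langle a,b\rangle^2=s/k$, its extreme eigenvalues are $1\pm\delta_0$, where $\delta_0=\sqrt{1-s/k}$.

The condition $K>k/s$ says that $\delta>\delta_0$. We use this room to add a coupling:
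$$f(w)=f_0(w)-P(x(w),y).\tag{5}$$
This loss is admissible if the Hessian of the coupling with respect to $w$ has norm at most $\delta-\delta_0$. Padding coordinates have score zero.

Fix $\lambda$, and evaluate $x,y,z$ and the derivatives of $P$ at $w(\lambda)$. Put
$$\theta_g=\min(\lambda_g,1),\qquad\pi_j=\frac{\partial P}{\partial y_j},\qquad r_g=x_g-\frac1k\frac{\partial P}{\partial x_g},\qquad\Delta=\|\nabla_{x,y}P\|_\infty.$$

**Lemma A.1** (Response of a group). *If $f$ is admissible, then for every group:*

*(i) $|r_g|\le\lambda_g$, and each $j\in B_g$ has $z_j=r_g+\pi_j$ and $|y_j|\le|\pi_j|$;*

*(ii) $|r_g-\theta_g|\le\Delta$ and $|x_g-\theta_g|\le2\Delta$;*

*(iii) if $\theta_g<1-\Delta$, then $r_g=\lambda_g$ and all slack scores are at least $1-\Delta$.*

*Proof.* Let $t_g$ be the mean of $w$ on $A_g$. Differentiating (5) gives $z_i=r_g+t_g$ on $A_g$ and $z_j=r_g+\pi_j$ on $B_g$. Since $w=\operatorname{prox}_\lambda(z)$, all slack coordinates equal $t_g$. Their optimality condition is $r_g\in\lambda_g\partial|t_g|$. Thus $|r_g|\le\lambda_g$, and $|y_j|=(|z_j|-\lambda_g)_+\le|\pi_j|$. This proves (i).

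The definitions of $x_g$ and $r_g$ give
$$r_g+\frac skt_g=1+e,\qquad|e|\le\frac{(m+1)\Delta}k\le\Delta .$$
Together with $r_g\in\lambda_g\partial|t_g|$, this says that $r_g$ is the projection of $1+e$ onto $[-\lambda_g,\lambda_g]$. The projection of $1$ is $\theta_g$, which proves (ii).

If $\theta_g<1-\Delta$, then $1+e>\lambda_g$. So $r_g=\lambda_g$ and $t_g>0$, and the slack score is $r_g+t_g\ge1+e$. $\square$

**Lemma A.2** (Stability forces equilibrium). *Let $f$ be admissible and $0<\tau,\gamma\le1$. Suppose that $\Delta\le\gamma/2$, and that numbers $v_g$ satisfy $|\pi_j/\tau-v_g|\le\gamma/2$ for all $j\in B_g$. If $\lambda$ is $(\tau\gamma/4)$-stable, then*
$$v_g\ge\gamma\ \Rightarrow\ \theta_g>1-\gamma,\qquad\qquad v_g\le-\gamma\ \Rightarrow\ \theta_g<\gamma.\tag{6}$$

*Proof.* Suppose $v_g\ge\gamma$ and $\theta_g\le1-\gamma$. By (i) and (iii), all $k$ slack and gate scores are at least $\lambda_g+\tau\gamma/2$. This contradicts stability.

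Suppose $v_g\le-\gamma$ and $\theta_g\ge\gamma$. By (i) and (ii), every gate has $0\le z_j\le\lambda_g-\tau\gamma/2$. Padding scores are zero, so $u_{g,[s+1]}\le\lambda_g-\tau\gamma/2$. This also contradicts stability. $\square$

### A.6 PROOF OF THEOREM 4(a)

**Membership.** Convex quadratic programming computes $w(\lambda)$ exactly in polynomial time. Fact 1 applies to the Lipschitz map of A.3, on a rational box containing its range, and yields $\|\Phi(\lambda)\|_\infty\le\varepsilon$. This also proves membership in (b).

**Hardness.** Take a game from Fact 2, with one group per player. Set $\gamma=\eta/3$ and
$$P(x,y)=\tau\sum_g\phi_g(x)\sum_{j\in B_g}y_j .\tag{7}$$
Since $|\phi_g|\le1$ on the cube, its linear coefficients have absolute sum at most $2$. Each variable occurs in at most three of the $\phi_g$. The coefficient matrix therefore has operator norm at most $\sqrt{12}$, and the Hessian of the coupling has norm at most $2\tau\sqrt{12m/k}\le7\tau$. Fix a rational constant
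$$0<\tau\le\min\{(\delta-\delta_0)/7,\ \gamma/(16k)\}.$$
Then $f$ is admissible, with bounded coefficients and boundedly many nonzeros per Hessian row.

For every $\lambda$, Lemma A.1 gives $|\pi_j|\le\tau(1+4\Delta)$ and $|\partial P/\partial x_g|\le6k\tau\Delta$. Hence $\Delta\le2\tau\le\gamma/2$. For $j\in B_g$,
$$|\pi_j/\tau-\phi_g(\theta)|=|\phi_g(x)-\phi_g(\theta)|\le4\Delta\le\gamma/2.$$
So every $(\tau\gamma/4)$-stable $\lambda$ satisfies (6) with $v_g=\phi_g(\theta)$.

Round the entries of $\theta$ below $\gamma$ to $0$, and those above $1-\gamma$ to $1$. Each $\phi_g$ changes by at most $2\gamma$, so the result is a $3\gamma$-well-supported equilibrium. $\square$

### A.7 PROOF OF THEOREM 4(b)

**The circuit.** After an affine change of variables and clipping of the input, Fact 3 supplies a map $M:\mathbb R^2\to[1/3,2/3]^2$ whose fixed points are PPAD-hard to find. Using $\max(a,b)=a+(b-a)_+$, write
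$$M_g(x)=\tfrac23-a_{g,D},\qquad a_{g,d}=\big(\ell_{g,d}(x,a_{g,1},\dots,a_{g,d-1})\big)_+\quad(1\le d\le D),$$
where the $\ell_{g,d}$ are affine forms of polynomial bit size. Put $\ell_{g,D+1}=\frac23-a_{g,D}-x_g$.

Below, $O(\cdot)$ hides factors $2^{\mathrm{poly}}$ in the circuit size that do not depend on $\tau$. We take $\tau=2^{-\mathrm{poly}}$ sufficiently small.

**The instance.** Use A.5 with parameters $(s_0,k_0)$, where $k_0/s_0$ is a fixed rational in $(r,K)$ and $s_0$ is a large constant multiple of $D$. The window is
$$s=s_0+D,\qquad k=k_0-D.$$
For a large enough multiple, $k/s\ge r$ and $k-s\ge2$.

In each group, assign depths $1,\dots,D$ to $D$ *circuit gates*, and depth $D+1$ to the remaining *output gates*. Give the group $k$ padding coordinates, and add $-w_i/4$ to the loss for each of them. These coordinates are uncoupled and always have score $1/4$. Lemma A.1 is unaffected.

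For a gate $j$ in group $g$ of depth $d(j)$, put $a_j=y_j/\tau^{d(j)}$ and $\ell_j=\ell_{g,d(j)}$. The variables $a_j$ of the circuit gates are substituted for the $a_{g,d}$ in these forms. Define
$$P=\sum_j\tau^{2d(j)}a_j\,\ell_j(x,a),\qquad\varepsilon=\tau^{D+2}.$$
Each $\ell_j$ involves only smaller depths, so $P$ is a quadratic in $(x,y)$ with coefficients $O(\tau)$. Thus $f$ is admissible, and (3) gives $x=O(1)$ and $\Delta=O(\tau)$. Differentiation yields
$$\pi_j=\tau^{d(j)}\big(\ell_j+O(\tau^2\|a\|_\infty)\big),\tag{8}$$
with no error term for output gates. Since $|y_j|\le|\pi_j|$, induction on depth gives $\|a\|_\infty=O(1+\tau^2\|a\|_\infty)$. Hence $\|a\|_\infty=O(1)$.

**Stable penalties avoid the boundary.** Let $\lambda$ be $\varepsilon$-stable, and let $v_g$ be the value of $\ell_{g,D+1}$ at $w(\lambda)$. The $k$ padding scores force $\lambda_g\ge1/4-\varepsilon$. Every gate then has $z_j\ge\theta_g-2\Delta>0$, so $a_j\ge0$.

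The slack coordinates and circuit gates of a group number only $s$. So some output gate or padding coordinate has score at least $\lambda_g-\varepsilon$. Since $r_g\le\lambda_g$,
$$v_g\ge-\tau\qquad\text{or}\qquad\lambda_g\le1/4+\varepsilon .\tag{9}$$
In the first case, $x_g=2/3-a_{g,D}-v_g\le2/3+\tau$. So in either case $\lambda_g=\theta_g\le3/4$. Lemma A.1 now gives $r_g=\lambda_g$ and $x_g=\lambda_g+O(\tau)$ for both groups.

**Stable penalties are almost fixed points.** We now have $y_j=(\pi_j)_+$, so (8) gives $a_j=(\ell_j+O(\tau^2))_+$. Induction on depth yields
$$v_g=M_g(\lambda)-\lambda_g+O(\tau).$$
In the second case of (9), this is positive because $M_g\ge1/3$. Hence $v_g\ge-\tau$ in both cases.

The slack coordinates and output gates of a group number exactly $k$. If $v_g>\tau$, all of their scores would exceed $\lambda_g+\varepsilon$, contradicting stability. Therefore $|v_g|\le\tau$, and $\|M(\lambda)-\lambda\|_\infty=O(\tau)$.

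**Rounding.** The signs of the forms in the exact evaluation of the circuit at $\lambda$ define a closed polyhedron that contains $\lambda$ and on which $M$ is affine. Minimizing $\|M(x)-x\|_\infty$ over it is a linear program of polynomial size, with data independent of $\tau$. Its value is either zero or at least $2^{-\mathrm{poly}}$. For small $\tau$ it must be zero, so solving the program gives a fixed point of $M$. $\square$

### A.8 PROOF OF THEOREM 4(c)

Take $M$ from Fact 4, extended to $\mathbb R^q$ by clipping. We first smooth it with the standard device of $q+1$ shifted grids.

Choose a smooth $1$-periodic function $\omega:\mathbb R\to[0,1]$ that vanishes near the integers and equals $1$ at distance at least $1/(2q+2)$ from them. Its first two derivatives can be bounded by $\operatorname{poly}(q)$. For $i=0,\dots,q$, put
$$\omega_i(x)=\prod_g\omega\Big(\frac{Cx_g}\gamma-\frac i{q+1}\Big),\qquad\widetilde M(x)=\frac{\sum_i\omega_i(x)M(c_i(x))}{\sum_i\omega_i(x)},$$
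where $c_i(x)$ is the center of the cell containing $x$ in the grid $\frac\gamma C\big(\mathbb Z^q+\frac i{q+1}\mathbf 1\big)$.

Each coordinate makes a factor smaller than $1$ for at most one $i$, so the denominator is at least $1$. Each $\omega_i$ vanishes near the discontinuities of $c_i$. Thus $\widetilde M$ is smooth, takes values in the cube, and is within $\gamma$ of $M$ in $\|\cdot\|_\infty$. Its first two derivatives are bounded by $\operatorname{poly}(q)$. Its value and derivatives at a point cost $q+1$ evaluations of $M$.

Let $\chi$ be smooth, compactly supported, and equal to the identity on $[-1,1]$. Use (5) with
$$\phi_g(x)=\widetilde M_g(x)-\chi(x_g),\qquad P=\tau\sum_g\phi_g(x)\sum_{j\in B_g}\chi(y_j).$$
The first two derivatives of $P$ are globally bounded by $\tau\operatorname{poly}(q)$. For a suitable $\tau=1/\operatorname{poly}(q)$, the loss is admissible and $|y_j|\le\Delta\le\gamma/2$. Moreover, $\pi_j/\tau=\phi_g(x)$ is within $\gamma/2$ of $\phi_g(\theta)$, by Lemma A.1(ii).

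So a $(\tau\gamma/4)$-stable $\lambda$ satisfies (6) with $v_g=\widetilde M_g(\theta)-\theta_g$. Either premise of (6) would put $\widetilde M_g(\theta)$ outside $[0,1]$. Hence $\|M(\theta)-\theta\|_\infty\le2\gamma$. Each query to $(f,\nabla f)$ costs $q+1$ queries to $M$, and Fact 4 gives the bound. $\square$

### A.9 PROOF OF COROLLARY 1

For a quadratic instance and any window, $T$ is affine on finitely many closed full-dimensional polyhedra that cover $\mathbb R^n$. Each is specified by signs, orderings and active sets, and has a description of polynomial size. The fixed points in one piece form a rational polyhedron, so some fixed point has polynomial size. For the window $(\kappa-1,\kappa+1)$, Theorem 1 then gives the last claim.

If $K<k/s$, the fixed point is unique and so has polynomial size. The positive gaps $u_{g,[s+1]}-\lambda_g$ and $\lambda_g-u_{g,[k]}$ at $\lambda_\star$ are then at least $2^{-\mathrm{poly}}$. Theorem 2 and the Lipschitz continuity of the scores give the required counts after polynomially many steps. The affine pieces have a common denominator of polynomial size, so the bit lengths stay polynomial.

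For hardness, take an instance and its $\varepsilon$ from Theorem 4(a) or 4(b). By Lemma 2, every nongeneric tilt lies in the image of a hyperplane $z_i=\pm z_j$ under an affine piece of $\alpha(\mathrm{id}-T)$, for some window. Each such image lies in a hyperplane with integer coefficients of size at most $2^{\mathrm{poly}}$.

Take $c=(\zeta,\zeta^2,\dots,\zeta^n)$. A nonzero integer polynomial with coefficients bounded by $H$ has no root in $(0,1/(1+H))$. So for a sufficiently small $\zeta=2^{-\mathrm{poly}}$, the loss $f_c$ is generic and $\alpha\|c\|/\mu\le\varepsilon$. Penalties with the required counts for $f_c$ are stable for $f_c$, and hence $\varepsilon$-stable for $f$. $\square$

### A.10 PROOF OF THEOREM 5

**(a)** Near $\lambda_\star$, the order of the scores in each group is constant, and blocks outside the top $k$ stay inactive. Put $d=\lambda-\lambda_\star$ and $e_b=u_b(\lambda)-u_b(\lambda_\star)$. Since $G$ is $\delta$-Lipschitz, (4) and (1) give
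$$\sum_g\ \sum_{b\text{ in the top }k\text{ of }g}\big[e_b^2-\delta^2(e_b-d_g)^2\big]\le0.$$

For the top $s$ blocks, bound the bracket below by its minimum over $e_b$, which is $-(K-1)d_g^2$. For the next $m$, bound it below by $e_b^2-(e_b-d_g)^2=2e_bd_g-d_g^2$. The mean of $e_b$ over those $m$ blocks is $\Phi_g(\lambda)+d_g$. Summing,
$$2m\langle\Phi(\lambda),d\rangle+(m-s(K-1))\|d\|^2\le0,$$
which is the claim.

**(b)** Use (7) with $\gamma=1/20$ and
$$\phi(x)=R(x-o),\qquad o=(\tfrac12,\tfrac12),\qquad R=\begin{pmatrix}1/2&1\\-1&1/2\end{pmatrix}.$$
The bounds of A.6 apply, so every stable $\lambda$ satisfies (6) with $v=\phi(\theta)$.

If $\theta_1>0.95$, then $\phi_2(\theta)<-0.2$, so $\theta_2<0.05$. Then $\phi_1(\theta)<-0.2$, so $\theta_1<0.05$, a contradiction. The conditions (6) are invariant under quarter turns about $o$. Hence every stable $\lambda$ lies in $Q=[\gamma,1-\gamma]^2$.

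On $Q$, Lemma A.1 gives $r_g=\lambda_g$. The gate scores equal $\lambda_g+\tau\phi_g(x)$ and occupy ranks $s+1,\dots,k$. Thus $\Phi(\lambda)=\tau R(x-o)$, and stability is equivalent to $\Phi(\lambda)=0$. Also, since $|y_j|\le\tau|\phi_g(x)|$ and $\|R\|^2=5/4$,
$$\|\lambda-x\|=\frac1k\|\nabla_xP\|\le\frac54\tau^2\|x-o\|.$$
Using $\langle Rv,v\rangle=\|v\|^2/2$ and $\tau\le1/640$, we obtain
$$\langle\Phi(\lambda),\lambda-o\rangle\ge\frac\tau4\|\lambda-o\|^2\qquad(\lambda\in Q).$$

A root exists by Theorem 1, so $o$ is the only stable regularization, and it is repelling. A convergent trajectory would have to converge to $o$. Since $\Phi$ is Lipschitz, a nonconstant trajectory never equals $o$, and its distance from $o$ increases while it lies in $Q$. It therefore cannot converge. $\square$
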